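# Linearizations of rational matrices from arbitrary rational expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a rational matrix $R(\lambda)$ be given by an arbitrary formula of sums, products and inverses in complex $n\times n$ data matrices, with scalar rational functions as coefficients. We attach to the formula an integer $\delta$ and a pencil whose blocks are fixed linear combinations of the data and the identity. The McMillan degree of $R$ is at most $\delta n$. Whenever it equals $\delta n$, the pencil is a linearization of $R$ in $\mathbb C$. It then also gives the eigenvectors, minimal bases and minimal indices of $R$ and, after a fixed shift that discards extra Jordan blocks, its poles and zeros at infinity.

Suppose that each data matrix occurs at most $\rho$ times and that $n\ge\rho^2$. Then the degree equals $\delta n$ for generic data, and it does so exactly where the poles depend continuously on the data. Moreover, the pencil is a linearization in $\mathbb C$ whenever any continuous, generically valid construction is.

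We also prove lower bounds for the size of pencils that are affine in the data. For irreducible square formulas in pencils whose zeros depend on the data, the least size of a generically valid linearization is $\sigma n-O(1)$, where $\sigma$ is the size of a reduced noncommutative realization.

## 1. Introduction

The structural data of a rational matrix $R(\lambda)$ are its finite and infinite poles and zeros, with their partial multiplicities, and its minimal indices. The rational eigenvalue problem asks for the zeros that are not poles and for their eigenvectors. A standard way to compute these quantities is linearization, which replaces $R$ by a pencil carrying the same information.

The known constructions depend on how $R$ is written. Those in [1, 2, 25] start from a polynomial part and a state-space realization. Sums of scalar rational functions are treated in [22], and certain sums and products of polynomial matrices in [3]. Converting a problem to a prescribed form can introduce errors. For this reason Pérez and Quintana [21] linearize $D+CA^{-1}B$ directly, for polynomial matrices $A,B,C,D$ that satisfy minimality conditions. They propose products, compositions and automatic deflation as further problems.

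Behind these constructions lies a general question. Can every formula be linearized as it stands, with no products, inverses or factorizations of its data?

Connecting realizations of the parts of the formula does not answer it. For example, if $G=CA^{-1}B$, then
$$G-GK(I+GK)^{-1}G=C(A+BKC)^{-1}B.$$
The connected realization of the left side has state determinant $\pm\det(A)^3\det(A+BKC)$. Whatever the data, it fails to be minimal at every eigenvalue of $A$. Such cancellations can also occur at fixed points, including infinity. They can be removed numerically [10], but this requires rank decisions on the data.

We show that they can be removed once, by working on the formula alone. The data are $n\times n$ matrices, and our results are as follows.

1. Every formula has an integer $\delta$ and a pencil $\mathcal L$ that is affine in the data. The McMillan degree of $R$ is at most $\delta n$. When equality holds, $\mathcal L$ is a linearization in $\mathbb C$ and gives all the structural data by fixed rules (Theorems 3.4, 4.2 and 6.1). It has extra eigenvalues at infinity, which in general cannot be avoided.

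2. Let $n\ge\rho^2$, where $\rho$ bounds the number of occurrences of each data matrix. Then equality is generic, and it holds exactly where the poles are continuous in the data. In the finite plane, no continuous and generically valid construction works for more data (Theorems 7.2 and 7.3). If no data are repeated, these results cover matrices of all sizes and shapes.

3. The size of $\mathcal L$ is polynomial in the length of the formula and in the dimensions and degrees of its parts. We prove lower bounds that also apply to affine pencils with no block structure. They determine the least size up to an additive constant for irreducible square formulas in pencils with data-dependent zeros (Theorem 8.2 and Corollary 8.3).

Several tools come from noncommutative algebra. Minimal realizations of noncommutative rational functions are classical [4], and their singularities are studied in [12, 16, 26]. Those results have no distinguished spectral parameter, so they do not address fixed poles, infinity or minimal indices. Our reduction at a fixed point adapts Murota's combinatorial relaxation [18], in the noncommutative form of Hirai [13] and Oki [20]. The threshold $\rho^2$ is derived from a rank theorem of Iwamasa [14]. The lower bounds use the Hessian method of Mignon and Ressayre [17]; see also [27]. For commuting variables, the existence of comparable polynomial realizations is tied to a Cohen–Macaulay condition [24, Section 16].

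Section 2 contains the preliminaries. We construct $\mathcal L$ in Section 3 and study it at infinity in Section 4. Section 5 gives an example. Section 6 treats eigenvectors, minimal bases and minimal indices. Section 7 identifies the data for which $\mathcal L$ is valid, and Section 8 contains the lower bounds. Conclusions are in Section 9, and two longer proofs are in the appendices.

## 2. Preliminaries

We work over $\mathbb C$. A property is *generic* if it holds on a nonempty Zariski open set.

### 2.1. Rational matrices and system matrices

For $z\in\mathbb C\cup\{\infty\}$, let $\mathcal O_z$ be the ring of rational functions with no pole at $z$. Poles and zeros of rational matrices are defined by the Smith–McMillan form [15]. We write $\pi_z(R)$ for the total multiplicity of $z$ as a pole of $R$, and $\delta_M(R)=\sum_z\pi_z(R)$ for the McMillan degree.

A *system matrix* is a rational matrix
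$$P=\begin{bmatrix}A&B\\-C&D\end{bmatrix}$$
whose *state matrix* $A$ is square and regular. Its *order* is the size of $A$. Its *transfer function* is $R=D+CA^{-1}B$, which has the same left and right nullities as $P$. If $P$ has entries in $\mathcal O_z$, it is *minimal at $z$* when $[A\ \ B]$ and $[A^T\ \ C^T]$ have full row rank at $z$.

We use Rosenbrock's theorem in its local form.

**Theorem 2.1** [5, 9, 23]. *Let $P$ be a system matrix over $\mathcal O_z$ with transfer function $R$. Then $\operatorname{ord}_z\det A\ge\pi_z(R)$, with equality if and only if $P$ is minimal at $z$. In that case, the nonzero partial multiplicities of $A$ and of $P$ at $z$ are those of $z$ as a pole and as a zero of $R$, respectively.*

The next definition is the spectral characterization of local linearizations in [9].

**Definition 2.2.** A system matrix $L$ that is a pencil is a *linearization of $R$ in $\Omega\subseteq\mathbb C$* if:

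- it is minimal at every point of $\Omega$;
- it has the same left and right nullities as $R$; and
- the elementary divisors in $\Omega$ of its state matrix and of $L$ are, respectively, the pole and zero elementary divisors of $R$ in $\Omega$.

The *degree* of a rational function is the degree of its numerator minus that of its denominator. The degree of a vector or matrix is the largest degree of an entry. Thus *proper* means of degree at most $0$, and a proper matrix with a proper inverse is *biproper*.

Every rational matrix $F$ is equivalent, through biproper matrices, to $\operatorname{diag}(\lambda^{-q_1},\dots,\lambda^{-q_t})\oplus0$. The $q_i$ are its *invariant orders at infinity*. The positive ones describe its zeros there, and the negative ones its poles. Define
$$\mathcal Z_k(F)=\{u(\infty):\deg u\le0,\ \deg Fu\le-k\},$$
$$\mathcal Y_k(F)=\{(Fu)(\infty):\deg Fu\le0,\ \deg u\le-k\},$$
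where $u$ ranges over rational vectors. The diagonal form gives
$$\dim\mathcal Z_k(F)=\dim\ker F+\#\{i:q_i\ge k\},\qquad \dim\mathcal Y_k(F)=\#\{i:q_i\le-k\}.\tag{1}$$

A right or left *minimal basis* of $F$ is a polynomial basis of the corresponding nullspace with least degree sum. Its degrees are the *minimal indices*.

### 2.2. Templates and rational expressions

Let $x_1,\dots,x_g$ be noncommuting symbols. A *template* is an affine matrix $M=M_0+\sum_{j\ge1}M_jx_j$, with coefficients over $\mathbb C$, $\mathbb C[\lambda]$ or $\mathbb C(\lambda)$. Its *coefficient rank* is $\max_{j\ge1}\operatorname{rank}M_j$, and its transpose is taken coefficientwise. For *data* $X=(X_1,\dots,X_g)\in(\mathbb C^{n\times n})^g$ of *size* $n$, we put
$$M(X)=M_0\otimes I_n+\sum_{j\ge1}M_j\otimes X_j.$$
We write $M|_z$ for the template obtained by setting $\lambda=z$.

**Definition 2.3.** A *rational expression* $r$ is a formula built from templates over $\mathbb C(\lambda)$, its *leaves*, by sums, products and inverses. Its *repetition number* is the least $\rho\ge1$ such that, for every $j$, the ranks of the coefficients of $x_j$ in all the leaves add up to at most $\rho$.

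The data $X$ are *admissible* if every inverted subformula evaluates to a regular rational matrix. The value of $r$ is then denoted by $R_X$.

Throughout, $r$ is a $p\times m$ expression that has admissible data $X^*$ of some size. Thus $R_X$ is $pn\times mn$.

A polynomial matrix $\sum_j\phi_j(\lambda)x_j$, in any basis, is a leaf in which each symbol contributes $1$ to $\rho$. Compositions are obtained by substitution. Taking $n=1$ and one symbol for each scalar coefficient, we obtain rectangular matrices with arbitrary sparsity and degree patterns. In this way $D+CA^{-1}B$, and every other formula without repeated data, has $\rho=1$.

For a space $S$ of row vectors, write $SM=\sum_{j\ge0}SM_j$.

**Definition 2.4.** A template $M$ over a field is *full* if $\dim SM\ge\dim S$ for every $S$. It is *prime* if $\dim SM>\dim S$ for every $S\ne0$.

If some $M(X)$ has full row rank, then $M$ is full, also over every extension field. Indeed, $M(X)$ maps vectors with first tensor factor in $S$ to vectors with first factor in $SM$. Theorem 2.5 contains a converse.

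**Theorem 2.5** [11, 14]. *Let $M$ be a template over $\mathbb C$ with coefficient rank at most $\rho$. There is an integer $c$ such that, for every $n\ge\rho$, $M(X)$ has rank $cn$ for generic data of size $n$. Moreover, $c$ equals the number of rows of $M$ if and only if $M$ is full.*

**Remark 2.6.** The integer $c$ is the noncommutative rank. The last assertion is due to Fortin and Reutenauer [11]. The threshold $\rho$ is due to Iwamasa [14] and refines that of Derksen and Makam [7].

No bound on $\operatorname{rank}M_0$ is needed, because the general case reduces to $M_0=0$. Write $\sum_{j\ge1}M_jx_j=F\,\Theta(x)\,G$ with $\Theta(x)=\bigoplus_jx_jI_\rho$, and consider
$$\begin{bmatrix}M_0&F\,\Theta(y)\\-G&\Theta(w)\end{bmatrix}.$$
For invertible $W_j$, its rank at $(Y,W)$ is $g\rho n+\operatorname{rank}M(X)$, where $X_j=Y_jW_j^{-1}$. Factoring out the span of the constant first block column leaves a template with no constant term and coefficient rank at most $\rho$.

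### 2.3. Block Kronecker pencils

We need the pencils of [8] with blocks of unequal lengths. Let $L_k$ be the $k\times(k+1)$ pencil with $-1$ on the diagonal and $\lambda$ on the superdiagonal, and let $\Lambda_k=[\lambda^k\ \cdots\ \lambda\ \ 1]$.

Let $Q$ be a polynomial matrix. Choose an integer $\eta_i\ge0$ for each row, and an integer $\epsilon_j\ge0$ for each column that is at least the degree of that column. Put
$$K_1=\bigoplus_jL_{\epsilon_j},\quad N_1=\bigoplus_j\Lambda_{\epsilon_j},\quad K_2=\bigoplus_iL_{\eta_i},\quad N_2=\bigoplus_i\Lambda_{\eta_i}.$$
Let $J$ be the constant matrix whose $(i,j)$ block, of size $(\eta_i+1)\times(\epsilon_j+1)$, has the coefficients of $Q_{ij}$ in its last row and zeros elsewhere. Then $N_2JN_1^T=Q$. The *block Kronecker pencil* of $Q$ is
$$L=\begin{bmatrix}J&K_2^T\\K_1&0\end{bmatrix}.$$
If $Q$ is a system matrix, the blocks indexed by its state rows and state columns form the block Kronecker pencil of its state matrix. We take this subpencil as the state matrix of $L$.

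**Lemma 2.7.** *With this notation, the following statements hold.*

*(a) $L$ is unimodularly equivalent to $Q\oplus I$. If $Q$ is a system matrix that is minimal at $z\in\mathbb C$, then so is $L$.*

*(b) The nonzero partial multiplicities of $L$ at infinity are the numbers $1+q_i$, where the $q_i$ are the invariant orders at infinity of the proper matrix*
$$Q^\sharp=\operatorname{diag}(\lambda^{-\eta_i})\,Q\,\operatorname{diag}(\lambda^{-\epsilon_j}).$$

*(c) The right null vectors of $L$, over $\mathbb C(\lambda)$ or at a point of $\mathbb C$, are the vectors $(N_1^Tv,w)$, where $Qv=0$ and $w$ is determined linearly by $v$. Such a vector is polynomial if and only if $v$ is, and its degree is then $\max_j(\deg v_j+\epsilon_j)$. The same holds on the left with the $\eta_i$.*

*Proof.* There are unimodular matrices $V_i=[\widehat N_i^T\ \ N_i^T]$, assembled block by block, with $K_iV_i=[I\ \ 0]$. Hence
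$$\begin{bmatrix}V_2^T&0\\0&I\end{bmatrix}L\begin{bmatrix}V_1&0\\0&I\end{bmatrix}=\begin{bmatrix}*&*&I\\ *&Q&0\\I&0&0\end{bmatrix}.\tag{2}$$
This gives the equivalence in (a).

The transformations in (2) do not mix state blocks with the other blocks. Let $(\alpha,\beta,\gamma)$ be a left null vector of the right side of (2) at $z$ that is supported on state rows. The last block column gives $\alpha=0$. Minimality of $Q$ then gives $\beta=0$, and the first block column gives $\gamma=0$. State columns are treated in the same way, which proves (a).

The same computation applies to the reversal $\mu L(1/\mu)$, with each $\Lambda_k$ reversed. It shows that the reversal is unimodularly equivalent to $\mu Q^\sharp(1/\mu)\oplus I$. This proves (b).

The description of the null vectors in (c) follows from (2). For the degree, note that $K_2^Tw=-JN_1^Tv$ and that the leading coefficient of $K_2^T$ has full column rank. Thus $\deg w<\deg N_1^Tv$ when $v\ne0$. ∎

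## 3. Linearizations in a set $\Omega\subseteq\mathbb C$

We remove cancellations in two stages. Lemma 3.1 deals with those whose position is not fixed, and Lemma 3.2 with those at a fixed point. A system template *realizes* $r$ if, for all admissible $X$, its state matrix is regular and its transfer function is $R_X$.

**Lemma 3.1.** *There is a system template $P=\left[\begin{smallmatrix}A&B\\-C&D\end{smallmatrix}\right]$ over $\mathbb C(\lambda)$ such that:*

*(a) $P$ realizes $r$ and has coefficient rank at most $\rho$;*

*(b) $[A\ \ B]|_z$ and $[A^T\ \ C^T]|_z$ are prime for all but finitely many $z\in\mathbb C$.*

*Proof.* A leaf is a system template of order $0$. If $P_1$ and $P_2$ realize $r_1$ and $r_2$, then $r_1+r_2$, $r_1r_2$ and $r_1^{-1}$ are realized by
$$\left[\begin{array}{cc|c}A_1&0&B_1\\0&A_2&B_2\\\hline-C_1&-C_2&D_1+D_2\end{array}\right],\quad
\left[\begin{array}{ccc|c}A_1&B_1&0&0\\0&-I&-C_2&D_2\\0&0&A_2&B_2\\\hline-C_1&D_1&0&0\end{array}\right],\quad
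\left[\begin{array}{cc|c}A_1&B_1&0\\-C_1&D_1&-I\\\hline0&I&0\end{array}\right].$$
The rank of the coefficient of $x_j$ is subadditive under these operations. So templates satisfying (a) exist, and we choose one of least order.

We claim that $[A\ \ B]$ is prime over $\mathbb C(\lambda)$. Suppose that $\dim S[A\ \ B]\le\dim S=k$ with $k>0$. Since $A(X^*)$ is regular, $\dim SA\ge k$. Hence $S[A\ \ B]$ has dimension $k$ and projects isomorphically onto $SA$.

Change bases in the state rows and columns so that $S$ is spanned by the first $k$ coordinate vectors and $S[A\ \ B]$ is the row space of $[I_k\ \ 0\mid Z]$. Subtract the first $k$ columns of $P$, multiplied by $Z$, from its last $m$ columns. The first $k$ rows of $P$ become $[A_{11}\ \ 0\mid0]$. Deleting the first $k$ rows and columns preserves (a), a contradiction.

The template $[A\ \ B]$ is also prime over the algebraic closure of $\mathbb C(\lambda)$. Over that field, $S\mapsto\dim S[A\ \ B]-\dim S$ is nonnegative and submodular. So the subspaces on which it vanishes are closed under sums. The largest of them is Galois invariant, hence defined over $\mathbb C(\lambda)$, hence zero.

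Finally, away from the poles of $P$, the condition $\dim S[A\ \ B]|_z\le k$ is algebraic in $z$ and in the $k$-dimensional subspace $S$. If it had solutions for infinitely many $z$, it would have one over the algebraic closure of $\mathbb C(\lambda)$. This proves (b) for $[A\ \ B]$. The argument for $[A^T\ \ C^T]$ is the same. ∎

We call any $P$ as in Lemma 3.1 a *reduced template*. We fix one and denote its order by $s$.

A *triple* $(\mathcal A,\mathcal B,\mathcal C)$ is a system template $\left[\begin{smallmatrix}\mathcal A&\mathcal B\\-\mathcal C&0\end{smallmatrix}\right]$ in which $\mathcal B$ and $\mathcal C$ contain no symbols and $\mathcal A(X^*)$ is regular. It is *full at $z$* if its coefficients lie in $\mathcal O_z$ and both $[\mathcal A\ \ \mathcal B]|_z$ and $[\mathcal A^T\ \ \mathcal C^T]|_z$ are full.

**Lemma 3.2.** *Let a triple have coefficients in $\mathcal O_z$. Put $t=\lambda-z$, or $t=1/\lambda$ if $z=\infty$. There are matrices $\Gamma$ and $\Delta$, each a product of constant invertible matrices and diagonal matrices of powers of $t$, such that $(\Gamma\mathcal A\Delta,\Gamma\mathcal B,\mathcal C\Delta)$ is full at $z$.*

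*Proof.* Suppose that $T=S[\mathcal A\ \ \mathcal B]|_z$ has smaller dimension than $S$. Let $S_0=\{u\in S:u\mathcal B|_z=0\}$. The space $T$ projects onto $S\mathcal B|_z$, and the kernel of this projection contains $S_0\mathcal A|_z\oplus0$. Therefore
$$l:=\dim S_0\mathcal A|_z\le\dim T-\dim S\mathcal B|_z<\dim S_0=:k.$$

Choose bases in which $S_0$ and $S_0\mathcal A|_z$ are spanned by the first $k$ and the first $l$ coordinate vectors. In the first $k$ rows of $[\mathcal A\ \ \mathcal B]$, every entry outside the first $l$ columns is then divisible by $t$. Divide these rows by $t$, and multiply the first $l$ columns of $\mathcal A$ and $\mathcal C$ by $t$.

The coefficients stay in $\mathcal O_z$, and the nonnegative integer $\operatorname{ord}_z\det\mathcal A(X^*)$ decreases. The transposed step applies when $[\mathcal A^T\ \ \mathcal C^T]|_z$ is not full. After finitely many steps neither applies. ∎

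Proposition 3.3 combines these local reductions and bounds the resulting degrees.

**Proposition 3.3.** *There is a polynomial triple $(\mathcal A,\mathcal B,\mathcal C)$ realizing $r$, of order $\nu\le s+m+p$ and coefficient rank at most $\rho$, and there are matrices $\Gamma=\operatorname{diag}(\lambda^{-a_i})$ and $\Delta=\operatorname{diag}(\lambda^{b_i})$ with integer exponents, such that:*

*(a) the triple is full at every $z\in\mathbb C$, and the scaled triple $(\widehat{\mathcal A},\widehat{\mathcal B},\widehat{\mathcal C})=(\Gamma\mathcal A\Delta,\Gamma\mathcal B,\mathcal C\Delta)$ is full at $\infty$;*

*(b) for $z$ outside a fixed finite set and all admissible $X$, the triple evaluated at $X$ is minimal at $z$ whenever $P(X)$ is;*

*(c) the numbers $0$, $a_i$ and $b_i$ all lie in an interval of length $\delta:=\sum_i(a_i-b_i)\ge0$.*

*In particular, $\mathcal A$, $\mathcal B$ and $\mathcal C$ have degree at most $\delta$.*

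*Proof.* Let $q(\lambda)$ be a common denominator of the coefficients of $P$. Start with
$$\mathcal A=q\begin{bmatrix}A&B&0\\-C&D&-I\\0&I&0\end{bmatrix},\qquad \mathcal B=q\begin{bmatrix}0\\0\\I\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}0&0&I\end{bmatrix}.$$
This polynomial triple realizes $r$ and satisfies (b). It is full at every finite point that is not a root of $\det\mathcal A(X^*)$. Apply Lemma 3.2 at each root in turn. The transformations used at one root are invertible at all other finite points. So the result is polynomial and full on all of $\mathbb C$.

Next multiply $\mathcal A,\mathcal B,\mathcal C$ by $\lambda^{-2k},\lambda^{-k},\lambda^{-k}$, with $k$ large enough to make them proper, and apply Lemma 3.2 at infinity. This gives regular rational matrices $\Gamma_0$ and $\Delta_0$ such that $(\Gamma_0\mathcal A\Delta_0,\Gamma_0\mathcal B,\mathcal C\Delta_0)$ is full at $\infty$. After clearing denominators, column and row reduction [15] give
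$$\Gamma_0=E\,\Gamma\,U,\qquad\Delta_0=V\Delta\,F,$$
with $E,F$ biproper, $U,V$ unimodular, and $\Gamma,\Delta$ of the required form. The triple $(U\mathcal AV,U\mathcal B,\mathcal CV)$ satisfies (a) and (b). None of these operations increases the coefficient rank.

Among all triples with the properties obtained so far, choose one of least order. Since the scaled triple is proper,
$$\deg\mathcal A_{ij}\le a_i-b_j,\qquad\deg\mathcal B_{ij}\le a_i,\qquad\deg\mathcal C_{ij}\le-b_j.\tag{3}$$
A negative bound forces the entry to vanish. As $\mathcal A(X^*)$ is regular, the Frobenius–König theorem lets us order the columns so that every $\mathcal A_{ii}\ne0$. Then $b_i\le a_i$, and the intervals $[b_i,a_i]$ have total length $\delta$. To prove (c), it suffices to show that their union with $\{0\}$ is connected.

Suppose that it has a gap at a negative number, and list first the $k\ge1$ intervals to the left of the gap. By (3),
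$$\mathcal A=\begin{bmatrix}\mathcal A_{11}&0\\\mathcal A_{21}&\mathcal A_{22}\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0\\\mathcal B_2\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}\mathcal C_1&\mathcal C_2\end{bmatrix},$$
with $\mathcal A_{11}$ of size $k\times k$. The smaller triple $(\mathcal A_{22},\mathcal B_2,\mathcal C_2)$ realizes $r$.

It also inherits (a) and (b). For the column conditions, we have only deleted columns and then zero rows. For row fullness, apply the fullness of $[\mathcal A\ \ \mathcal B]$ to the subspaces $\mathbb C^{1\times k}\oplus S$. For row minimality, note that it forces $\mathcal A_{11}(X)$ to be invertible at the point, so $\mathcal A_{21}$ can be eliminated.

This contradicts the choice of the triple. A gap at a positive number is excluded by the transposed argument. The final assertion follows from (c) and (3). ∎

We can now define the pencil. Put $\kappa=2\delta+1$ and
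$$\mathcal Q=\left[\begin{array}{ccc|c}\mathcal A&-\mathcal B&0&0\\\mathcal C&0&-I_p&0\\0&I_m&0&-I_m\\\hline0&0&I_p&0\end{array}\right].\tag{4}$$
This system template realizes $r$. Let $\mathcal L$ be its block Kronecker pencil, with parameters that are constant on each of the four block columns and block rows:
$$\epsilon=(\delta,\delta,\kappa,\kappa),\qquad\eta=(0,0,\kappa,\kappa).$$
We denote the state matrices of $\mathcal Q$ and $\mathcal L$ by $\mathcal Q_A$ and $\mathcal L_A$.

The pencil $\mathcal L$ is a template, and its leading coefficient contains no data. Up to permutations, $\mathcal L(X)$ is the block Kronecker pencil of $\mathcal Q(X)$.

**Theorem 3.4.** *Let $X$ be admissible data of any size $n$.*

*(a) If the triple of Proposition 3.3, evaluated at $X$, is minimal at every point of $\Omega\subseteq\mathbb C$, then $\mathcal L(X)$ is a linearization of $R_X$ in $\Omega$.*

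*(b) $\delta_M(R_X)\le\delta n$. Equality holds if and only if the triple is minimal at every finite point and the scaled triple is minimal at $\infty$. In that case $\mathcal L(X)$ is a linearization of $R_X$ in $\mathbb C$.*

*(c) $\mathcal L(X)$ has at most $(s+6m+6p)(\delta+1)n$ rows and columns.*

*Proof.* Eliminating the identity blocks in (4) shows that $\mathcal Q(X)$ is minimal exactly where the triple is. Part (a) then follows from Theorem 2.1 and from Lemma 2.7(a), applied to $\mathcal Q$ and $\mathcal Q_A$.

Since $\det\widehat{\mathcal A}(X)=\lambda^{-\delta n}\det\mathcal A(X)$, we have
$$\sum_{z\in\mathbb C}\operatorname{ord}_z\det\mathcal A(X)+\operatorname{ord}_\infty\det\widehat{\mathcal A}(X)=\delta n.\tag{5}$$
Applying Theorem 2.1 to each term gives (b).

The template $\mathcal L$ has $(\nu+m)(\delta+1)+(m+p)(2\kappa+1)$ columns, and its number of rows differs from this by $p-m$. This gives (c). ∎

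We say that $X$ has *full degree* if it is admissible and $\delta_M(R_X)=\delta n$.

**Remark 3.5.** Lemma 3.2 also applies when $\mathcal B$ and $\mathcal C$ are empty, and it is then essentially the reduction in [13, 20]. At $z=0$ it turns a square polynomial template, regular for some data, into one with the same elementary divisors in $\mathbb C\setminus\{0\}$ for all data. By Theorem 2.5, the new template has no zero eigenvalue for generic data of size at least its coefficient rank. This gives automatic deflation at zero, one of the aims in [21].

## 4. The structure at infinity

The long Kronecker blocks in $\mathcal L$ separate the structure of $R_X$ at infinity from the extra structure created by the construction. To show this we need two degree estimates. In this section and in Section 6, $X$ has full degree and is often omitted from the notation. Put
$$W=\begin{bmatrix}\mathcal A&-\mathcal B&0\\\mathcal C&0&-I\end{bmatrix}.$$
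Its kernel consists of the vectors $(\xi,v,y)=(\mathcal A^{-1}\mathcal Bv,\,v,\,Rv)$.

**Lemma 4.1.** *Let $X$ have full degree.*

*(a) $W$ has a rational right inverse of degree at most $\delta$.*

*(b) If $W(\xi,v,y)=0$, then $\deg\xi\le\delta+\max(\deg v,\deg y)$.*

*Proof.* The matrix $\operatorname{diag}(\Gamma,I)\,W\operatorname{diag}(\Delta,I,I)$ is proper. By Theorem 3.4(b) it has full row rank at $\infty$, so it has a proper right inverse. Undoing the scaling and using Proposition 3.3(c) gives (a).

For (b), we have
$$\begin{bmatrix}\widehat{\mathcal A}\\\widehat{\mathcal C}\end{bmatrix}\Delta^{-1}\xi=\begin{bmatrix}\widehat{\mathcal B}v\\y\end{bmatrix}.$$
The first factor has a proper left inverse, and $\deg\Delta\le\delta$. ∎

**Theorem 4.2** (Recovery at infinity). *Let $X$ have full degree, and put $\tau=4\delta+3$.*

*(a) The partial multiplicities of $\infty$ as a zero of $R_X$ are the positive numbers among the $e-\tau$, where $e$ runs over the partial multiplicities of $\mathcal L(X)$ at infinity.*

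*(b) The partial multiplicities of $\infty$ as a pole of $R_X$ are obtained from those of $\mathcal L_A(X)$ by the same rule.*

*Proof.* Note that $\tau=2\kappa+1$. By (1) and Lemma 2.7(b), it suffices to prove that, for every $k\ge1$,
$$\dim\mathcal Z_{2\kappa+k}(\mathcal Q^\sharp)=\dim\mathcal Z_k(R),\qquad\dim\mathcal Z_{2\kappa+k}(\mathcal Q_A^\sharp)=\dim\mathcal Y_k(R).\tag{6}$$

Write a proper vector as $\omega=(\lambda^\delta\xi,\lambda^\delta v,\lambda^\kappa y,\lambda^\kappa u)$. The condition $\deg\mathcal Q^\sharp\omega\le-2\kappa-k$ means that
$$\deg W(\xi,v,y)\le-2\kappa-k,\qquad\deg(v-u)\le-\kappa-k,\qquad\deg y\le-\kappa-k.\tag{7}$$
By Lemma 4.1(a), we can move $(\xi,v,y)$ into $\ker W$ by subtracting a vector of degree at most $\delta-2\kappa-k\le-\kappa-k$. This preserves (7), the properness of $\omega$, and the value $\omega(\infty)$. So we may assume that $W(\xi,v,y)=0$, and then $y=Rv$.

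Now $\deg v\le-\kappa$, and Lemma 4.1(b) gives $\deg\xi\le\delta-\kappa<-\delta$. With $\tilde v=\lambda^\kappa v$ we obtain
$$\omega(\infty)=(0,0,0,\tilde v(\infty)),\qquad\deg\tilde v\le0,\qquad\deg R\tilde v\le-k.$$
Conversely, every such $\tilde v$ arises by taking $u=v$ and $(\xi,v,y)\in\ker W$. This proves the first identity in (6).

For $\mathcal Q_A^\sharp$, write $\omega=(\lambda^\delta\xi,\lambda^\delta v,\lambda^\kappa y)$. The conditions are now
$$\deg W(\xi,v,y)\le-2\kappa-k,\qquad\deg v\le-\kappa-k.$$
The same correction and the same estimate give
$$\omega(\infty)=(0,0,(R\tilde v)(\infty)),\qquad\deg R\tilde v\le0,\qquad\deg\tilde v\le-k.$$
Again every such $\tilde v$ arises. This proves the second identity. ∎

**Remark 4.3.** Extra eigenvalues at infinity cannot always be avoided. The matrix $(\lambda I-X_1X_2)^{-1}$ has $n$ poles, all finite. A state pencil with only these eigenvalues, for generic data, would be $n\times n$. If it were affine in the data, its determinant would have degree at most $n$ in the data. But that determinant would be a nonzero polynomial multiple of $\det(\lambda I-X_1X_2)$, which has degree $2n$ in the data.

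## 5. An illustrative example

The cancellation in the introduction is of the kind removed by Lemma 3.1. Here is one that needs the local reduction. Let $a_0,a_1,b,c$ be symbols, put $a(\lambda)=a_0+\lambda a_1$, and consider the divided difference
$$r=\lambda^{-1}\bigl(c\,a(\lambda)^{-1}b-c\,a_0^{-1}b\bigr).$$
It is realized by
$$\left[\begin{array}{cc|c}a(\lambda)&0&b\\0&a_0&b\\\hline-c/\lambda&c/\lambda&0\end{array}\right].$$
Realizing the factor $1/\lambda$ by a further state would create a spurious pole at $0$ for all admissible data.

For brevity we apply the row and column operations directly to this template. Subtract the first row from the second, and add the second column to the first. Then divide the second row by $\lambda$ and multiply the second column by $\lambda$. The result is
$$\left[\begin{array}{cc|c}a_0+\lambda a_1&0&b\\-a_1&a_0&0\\\hline0&c&0\end{array}\right].$$
The apparent pole at $0$ has disappeared, and the blocks are still the original data. The transfer function is now displayed as $-c\,a_0^{-1}a_1\,a(\lambda)^{-1}b$. Thus the reduction has found the resolvent identity hidden in the formula.

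## 6. Recovery of eigenvectors, minimal bases and minimal indices

By Lemma 2.7(c), a null vector of $\mathcal L$ contains a null vector of $\mathcal Q$ in fixed positions. We call the last of the four blocks of that subvector the *terminal block*.

**Theorem 6.1.** *Let $X$ have full degree.*

*(a) The terminal blocks of a right (left) minimal basis of $\mathcal L(X)$ form a right (left) minimal basis of $R_X$. The minimal indices of $R_X$ are those of $\mathcal L(X)$ minus $2\delta+1$.*

*(b) If $z\in\mathbb C$ is not a pole of $R_X$, taking terminal blocks maps the right (left) nullspace of $\mathcal L(X)$ at $z$ bijectively onto that of $R_X(z)$.*

*Proof.* The right null vectors of $\mathcal Q$ are the vectors $(\xi,u,0,u)$ with $Ru=0$ and $\xi=\mathcal A^{-1}\mathcal Bu$. By minimality in $\mathbb C$, the matrix $\left[\begin{smallmatrix}\mathcal A\\\mathcal C\end{smallmatrix}\right]$ has a polynomial left inverse. Hence $\xi$ is polynomial whenever $u$ is. Lemma 4.1(b) gives $\deg\xi+\delta<\deg u+\kappa$ for $u\ne0$. By Lemma 2.7(c), the corresponding null vector of $\mathcal L$ has degree $\deg u+\kappa$.

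The left null vectors of $\mathcal Q$ are the vectors $(\zeta,w,0,w)$ with $wR=0$ and $(\zeta,w)W=(0,0,-w)$. Since $W$ has a polynomial right inverse, $\zeta$ is polynomial whenever $w$ is. Lemma 4.1(a) gives $\deg\zeta\le\deg w+\delta$. So the corresponding null vector of $\mathcal L$ has degree $\deg w+\kappa$.

On each side we have an isomorphism of nullspaces that is a bijection on polynomial vectors and shifts all degrees by $\kappa$. This proves (a).

If $z$ is not a pole, then $\mathcal A$ is invertible at $z$ by Theorem 2.1. The same descriptions of the null vectors then hold at $z$, which proves (b). ∎

## 7. The data for which the linearization is valid

It remains to show that the bound $\delta n$ is attained. The main step is Proposition 7.1. Codimension two is needed because $\lambda$ supplies one free parameter.

**Proposition 7.1.** *Let $M$ be a prime template over $\mathbb C$ with coefficient rank at most $\rho$, and let $n\ge\rho^2$. The data of size $n$ for which $M(X)$ does not have full row rank form a set of codimension at least $2$.*

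*Proof.* See Appendix A. ∎

**Theorem 7.2.** *If $n\ge\rho^2$, then generic data of size $n$ have full degree.*

*Proof.* We first show, by induction over the formula, that generic data are admissible for $n\ge\rho$. An inverted subformula is realized by a square template $P'$ of coefficient rank at most $\rho$, and $P'(X^*)$ is regular. So $P'|_z$ is full for some $z$. By Theorem 2.5, $P'(X)$ is generically regular, and hence so is its transfer function.

Let $\Sigma$ consist of $\infty$ and the exceptional points in Lemma 3.1(b) and Proposition 3.3(b). At each point of this finite set, Proposition 3.3(a) and Theorem 2.5 give minimality for generic $X$. At $\infty$ this refers to the scaled triple.

Now consider the pairs $(z,X)$, with $z\notin\Sigma$, at which $[A\ \ B]$ or $[A^T\ \ C^T]$ loses rank in $P(X)$. They form an algebraic set. By Proposition 7.1, its fiber over each $z$ has dimension at most $gn^2-2$. So the set has dimension at most $gn^2-1$, and its projection misses generic $X$.

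Proposition 3.3(b) and Theorem 3.4(b) complete the proof. ∎

Theorem 7.3 shows that the remaining data are those at which the problem itself is discontinuous. In part (b) the competing pencil may depend on the data in any continuous way.

**Theorem 7.3** (Optimality of the set of valid data). *Let $n\ge\rho^2$, and let $X_0$ be admissible data of size $n$.*

*(a) $X_0$ has full degree if and only if the poles of $R_X$, counted with multiplicity on the Riemann sphere, depend continuously on $X$ at $X_0$.*

*(b) Let $\Omega\subseteq\mathbb C$ be open. Let $L(X)$ be a pencil with fixed size and fixed state block, whose coefficients are continuous in $X$ near $X_0$. Suppose that $L(X)$ is a linearization of $R_X$ in $\Omega$ for $X=X_0$ and for a dense set of $X$ near $X_0$. Then $\mathcal L(X_0)$ is a linearization of $R_{X_0}$ in $\Omega$.*

*Proof.* Admissibility is an open condition. By Theorem 3.4(b) and the compactness of the sphere, so is having full degree. For data of full degree, the poles are the $\delta n$ points counted in (5). These are the roots of a nonzero binary form whose coefficients are polynomials in $X$, so they vary continuously.

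If $X_0$ does not have full degree, then $R_{X_0}$ has fewer than $\delta n$ poles. By Theorem 7.2, there are arbitrarily close data with $\delta n$ poles. This proves (a).

For (b), choose $X^{(k)}\to X_0$ of full degree and in the given dense set. This is possible because the data of full degree form a dense open set. Let $L_A$ be the state matrix of $L$. The polynomials $\det\mathcal A(X^{(k)})$ and $\det L_A(X^{(k)})$ have the same roots in $\Omega$, with the same multiplicities. Their limits are not identically zero. By Hurwitz's theorem, for every $z\in\Omega$,
$$\operatorname{ord}_z\det\mathcal A(X_0)=\operatorname{ord}_z\det L_A(X_0)=\pi_z(R_{X_0}).$$
Theorem 2.1 shows that the triple is minimal in $\Omega$, and Theorem 3.4(a) applies. ∎

**Remark 7.4.** For $\rho=1$ these theorems hold for every $n$. With repeated data, some restriction on $n$ is necessary. The expression $(x_1x_2-x_2x_1)/\lambda$ has $\delta=1$ but vanishes for $n=1$.

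**Remark 7.5.** The McMillan degree is subadditive under sums and products, and invariant under inversion. So Theorem 7.2 bounds $\delta n$, for large $n$, by the sum of the generic McMillan degrees of the leaves. The proof of Lemma 3.1 gives a reduced template whose order is at most the sum of the inner dimensions of the products and the sizes of the inverses. By Theorem 3.4(c), the template $\mathcal L$ therefore has size polynomial in the length of the formula and in the dimensions and degrees of its leaves.

## 8. Application to the least size of a linearization

A pencil is *affine in the data* if the entries of its coefficients are affine functions of the $gn^2$ entries of $X$. Such a pencil may be designed for a single $n$, and it may treat the entries individually. We now show that this freedom saves little.

A $\sigma\times\sigma$ template $G$ over $\mathbb C$, with $\sigma\ge2$, is *irreducible* if $\dim SG>\dim S$ whenever $0<\dim S<\sigma$. Equivalently, no constant row and column operations make $G$ block triangular with two square diagonal blocks. Thus $G^T$ is also irreducible.

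**Lemma 8.1.** *Let $G$ be an irreducible $\sigma\times\sigma$ template, and let $n\ge\sigma^2$. Then $\mathcal H=\{X:\det G(X)=0\}$ is an irreducible hypersurface.*

*Moreover, let $F(X)$ be a square matrix that is affine in the entries of $X$. Suppose that $\det F$ vanishes on $\mathcal H$ but not identically, and that the columns of all the matrices $F(X)-F(0)$ lie in a fixed space of dimension $N$. Then $N>\sigma n-\sigma^2$.*

*Proof.* See Appendix B. ∎

For monic templates, the irreducibility of $\mathcal H$ for large $n$ is a theorem of Helton, Klep and Volčič [12]. It is the bound on $N$ that we need.

**Theorem 8.2.** *Let $P$ be a reduced template for $r$ of order $s\ge1$. Put $\sigma=s+\max(m,p)$, and let $n\ge\max(\sigma^2,\rho)$. Let $L(X)$ be a pencil with $N$ rows that is affine in the data.*

*(a) Suppose that there are rational matrices $E_0,E_1,E_2$, independent of the data, such that for generic $X$ the matrix $E_0+E_1L(X)E_2$ is a system matrix with transfer function $R_X$. Then $N>sn-\sigma^2$.*

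*(b) Suppose that $p=m$, that $P|_z$ is irreducible for all but finitely many $z$, and that no fixed finite set contains the zeros of $R_X$ for generic $X$. Suppose also that, for generic $X$, $L(X)$ is regular and has every finite zero of $R_X$ as an eigenvalue. Then $N>\sigma n-\sigma^2$.*

The hypothesis of (a) holds for block Kronecker pencils, for the pencils of [21] and for $\mathcal L$. Part (b) assumes nothing about how $L$ is related to $R_X$ beyond its eigenvalues.

*Proof.* (a) Padding with zero rows or columns, we may assume that $p=m$. Let $y$ be an $m\times m$ matrix of new symbols. For $z$ as in Lemma 3.1(b), put $G=P|_z+\operatorname{diag}(0,y)$. We claim that $G$ is irreducible.

Let $0<\dim S<\sigma$. If $S$ is supported on the state rows, then $\dim SG>\dim S$ by primeness. Otherwise $SG$ contains $0\oplus\mathbb C^{1\times m}$, and
$$\dim SG=m+\dim T,\qquad T=S\begin{bmatrix}A\\-C\end{bmatrix}\Big|_z.$$
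If $\dim T=s$, we are done. If not, the annihilator of $T$ is nonzero. By primeness, its images under the coefficients of $\left[\begin{smallmatrix}A\\-C\end{smallmatrix}\right]\big|_z$ span a space of dimension greater than $s-\dim T$. This space is annihilated by $S$. Hence $\sigma-\dim S>s-\dim T$, which proves the claim.

Now let $F=(E_0+E_1L(X)E_2)|_z+\operatorname{diag}(0,Y)$. For all but finitely many $z$, each of $\det F$ and $\det G$ equals $\det(R_X(z)+Y)$ times a nonzero polynomial in $X$. So $\det F$ is not identically zero. It vanishes on a nonempty open subset of the irreducible hypersurface $\mathcal H$, and therefore on all of $\mathcal H$. Lemma 8.1 gives $N+mn>\sigma n-\sigma^2$, which is (a).

(b) Write $\det P(X)=c(\lambda)f(\lambda,X)$, where $c$ is rational and the polynomial $f$ has no nonconstant factor in $\lambda$ alone. By Lemma 8.1, the set $\{X:f(z,X)=0\}$ is an irreducible hypersurface for all but finitely many $z$. Two irreducible factors of $f$ therefore have the same zeros for almost all $z$, and so are proportional. Thus $\{f=0\}$ is irreducible, of dimension $gn^2$.

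For generic $X$, the matrix $R_X^{-1}$ is a submatrix of $P(X)^{-1}$. Hence, outside a fixed finite set, every zero of $R_X$ is a root of $f(\cdot,X)$. By hypothesis, such zeros exist for a Zariski dense set of $X$.

So $\det L$ vanishes on a subset of $\{f=0\}$ with dense projection to the data. The closure of this subset has dimension at least $gn^2$, so it is all of $\{f=0\}$. Fix a generic $z$ and apply Lemma 8.1 to $G=P|_z$ and $F=L|_z$. ∎

An *expression in pencils* is obtained from an expression with constant coefficients by substituting $x_j+\lambda x_j'$ for each symbol $x_j$. For these expressions the bound in (b) is sharp up to the additive constant.

**Corollary 8.3.** *An expression in pencils has a reduced template $P$ that is a pencil. Suppose that $P$ has positive order, that $r$ and $P$ satisfy the hypotheses of Theorem 8.2(b), and that $n\ge\max(\sigma^2,\rho)$. Let $N_{\min}$ be the least size of a pencil, affine in the data, that is a linearization of $R_X$ in $\mathbb C$ for generic $X$. Then*
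$$\sigma n-\sigma^2<N_{\min}\le\sigma n.$$

*Proof.* Carry out the reduction of Lemma 3.1 over $\mathbb C$ before making the substitution. The resulting $P$ is a pencil, and Lemma 3.1(b) holds at every $z\in\mathbb C$.

The dimension argument of Theorem 7.2, with Lemma A.1 in place of Proposition 7.1, shows that $P(X)$ is generically minimal in $\mathbb C$. It is then a linearization of size $\sigma n$ by Theorem 2.1. The lower bound is Theorem 8.2(b). ∎

Example 8.4 shows that repeated composition can force exponential size, even when the number of eigenvalues does not grow. It uses Nisan's palindrome polynomial and his rank argument [19].

**Example 8.4.** Let $f_0=1$ and $f_k=x_1f_{k-1}x_1+x_2f_{k-1}x_2$. Put $r=\lambda+x_3+f_k$, so that $R_X$ has only $n$ eigenvalues.

Take a reduced template for $f_k$ over $\mathbb C$, of order $s$. Since $X=0$ is admissible, constant row and column operations give $A_0=I$, $B_0=0$ and $C_0=0$. Expand $D+CA^{-1}B$ as a series in the symbols. It equals $f_k$, because the two agree near $0$ on matrices of every size.

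For nonempty words $w$ and $w'$, the coefficient of $ww'$ is then a row of length $s$ depending on $w$, times a column depending on $w'$. For words of length $k$ in $x_1,x_2$, these coefficients form a permutation matrix. Hence $s\ge2^k$.

Adding $\lambda+x_3$ to $D$ gives a reduced template for $r$. It is irreducible at every $z$, by the proof of Theorem 8.2(a). Part (b) now shows that, for large $n$, a generically regular affine pencil with these $n$ eigenvalues among its own has size greater than $2^kn$.

## 9. Conclusions and future work

Every rational expression has one pencil, affine in the data, that gives the complete structural data whenever the McMillan degree equals $\delta n$. For $n\ge\rho^2$, these are exactly the admissible data at which the poles are continuous. Thus, for such $n$, every cancellation forced by the formula can be removed before the data are known.

Three questions remain open. We do not know the best threshold in place of $\rho^2$. For leaves of higher degree, there is a gap between the upper bound of Theorem 3.4 and the lower bounds of Theorem 8.2. Finally, our results are exact statements, and the backward errors of the new pencils have not been analyzed.

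## Appendix A. Proof of Proposition 7.1

We begin with a dimension count of the kind used for quiver representations in [6]. The *support* of a row vector $u\in\mathbb C^{1\times h}\otimes\mathbb C^{1\times n}$ is the smallest space $S$ with $u\in S\otimes\mathbb C^{1\times n}$.

**Lemma A.1.** *Let $M$ be a template over $\mathbb C$ with $h$ rows, and let $n>h^2/4$. Consider the data $X$ for which $M(X)$ has a left null vector whose support $S$ satisfies $\dim SM>\dim S$. They form a set of codimension at least $2$.*

*Proof.* Write such a vector as $u=\sum_{i=1}^ks_i\otimes u_i$, where the $s_i$ are a basis of $S$ and the $u_i$ are independent. The equation $uM(X)=0$ is affine in $X$. Its linear part has image $T\otimes\mathbb C^{1\times n}$, where $T=\sum_{j\ge1}SM_j$.

The equation is solvable only if $SM_0\subseteq T$. In that case $T=SM$, and its solutions have codimension $n\dim SM\ge n(k+1)$.

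Up to scalars, the vectors with $k$-dimensional support form a variety of dimension $k(h-k)+kn-1$. So the data in question have codimension at least $n+1-k(h-k)\ge2$. ∎

*Proof of Proposition 7.1.* Let $\mathcal D_n$ be the set where $M(X)$ loses row rank. By Theorem 2.5, it is a proper algebraic subset. Suppose that it contains a hypersurface. The equation of that hypersurface involves some $X_j$. So, for generic $X$ and generic $Y\in\mathbb C^{n\times n}$, the pencil
$$F+\mu E,\qquad F=M(X),\quad E=M_j\otimes Y,$$
loses row rank at some $\mu\in\mathbb C$. We exclude this by transferring information from large $n$. A related transfer is used in [12, Lemma 3.1].

Let $U_0$ be the space of all row vectors, and put
$$V_k=U_kE,\qquad U_{k+1}=\{u:uF\in V_k\}.$$
Both sequences are nonincreasing. Consider the space of chains $(u_0,\dots,u_k)$ with $u_{i+1}F=u_iE$ for $0\le i<k$. The space $V_k$ is its image under $(u_i)\mapsto u_kE$. For invertible $Y$, the kernel of this map consists of the chains with $u_k(M_j\otimes I)=0$.

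Thus $\dim V_k$ is the difference of the left nullities of two templates in $(x,y)$, each of coefficient rank at most $k\rho$. By Theorem 2.5, there are integers $d_0,\dots,d_\rho$, independent of $n$, such that generically
$$\dim V_k=d_kn\qquad(0\le k\le\rho,\ \ n\ge\rho^2).\tag{8}$$
Also $d_0=\operatorname{rank}M_j\le\rho$.

To find $d_\rho$, take $n$ so large that Lemma A.1 applies as well. Then $\mathcal D_n$ has codimension at least $2$. A generic line with a given direction misses it. So, generically, $F+\mu E$ has full row rank for every $\mu\in\mathbb C$.

Suppose that $V_k=V_{k+1}\ne0$. Then $U:=U_{k+1}=U_{k+2}$ is nonzero and $UF\subseteq UE$. Since $F$ is injective on row vectors, both $F$ and $E$ map $U$ bijectively onto $UE$. The restricted pencil then has an eigenvalue, a contradiction. So the $d_k$ decrease strictly until they vanish, and $d_\rho=0$.

Return to any $n\ge\rho^2$. By (8), $V_\rho=0$ generically. A vector with $u(F+\mu E)=0$ lies in every $U_k$. Therefore $uE=0$, then $uF=0$, and finally $u=0$. So the pencil never loses row rank, as required. ∎

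## Appendix B. Proof of Lemma 8.1

Write $G'(H)=\sum_{j\ge1}G_j\otimes H_j$. By irreducibility, the matrices $G_j$ with $j\ge1$ have no common nonzero left or right null vector. Hence, if $v$ has support $\mathbb C^\sigma$, the map $H\mapsto G'(H)v$ is onto $\mathbb C^{\sigma n}$.

It follows that the pairs $(X,[v])$, with $v$ of full support and $G(X)v=0$, form a nonempty irreducible variety of dimension $gn^2-1$. By Lemma A.1, applied to $G$ and $G^T$, nonzero null vectors of smaller support occur only on a set of codimension at least $2$.

So $\mathcal H$ is neither empty nor the whole space, and it is therefore a hypersurface. It must be the closure of the projection of the variety of pairs. Thus it is irreducible, and the generic fiber of the projection is finite. At a generic point of $\mathcal H$, the left and right nullspaces are therefore spanned by single vectors $u$ and $v$ of full support.

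Choose such a point $X_0$ that lies on no other component of $\{\det F=0\}$. Take $w\ne0$ with $F(X_0)w=0$. Then
$$\{X:F(X)w=0\}=X_0+\mathcal T$$
for a linear space $\mathcal T$ of codimension at most $N$. This affine space is irreducible, lies in $\{\det F=0\}$ and contains $X_0$. So it lies in $\mathcal H$.

Define $\Phi(H)=(G'(H)v,\ uG'(H))$. In bases in which $G(X_0)=\operatorname{diag}(I,0)$, write
$$G'(H)=\begin{bmatrix}*&a\\b&c\end{bmatrix}.$$
The value $\Phi(H)$ consists of the last column and the last row of this matrix. The Schur complement in $G(X_0+tH)$ is $tc-t^2ba+O(t^3)$. For $H\in\mathcal T$ it vanishes identically, so $c=0$ and $ba=0$.

Thus $\Phi(\mathcal T)$ is totally isotropic for the nondegenerate quadratic form $ba$ on a space of dimension $2\sigma n-2$. Therefore
$$\dim\Phi(\mathcal T)\le\sigma n-1.\tag{9}$$

It remains to bound the rank of $\Phi$. Reshape $u$ into an $n\times\sigma$ matrix $U$, and $v$ into a $\sigma\times n$ matrix $V$. Both have rank $\sigma$. A functional that annihilates the image of $\Phi$ is given by a pair $(U',V')$ of the same shapes with
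$$U'G_jV+UG_jV'=0\qquad(j\ge1).$$

If $V\xi=0$, then $G_jV'\xi=0$ for all $j\ge1$, and so $V'\xi=0$. Hence $V'=\beta V$ for some $\sigma\times\sigma$ matrix $\beta$. Moreover, $V'$ determines $U'$, because the columns of the matrices $G_jV$ span $\mathbb C^\sigma$. So these functionals form a space of dimension at most $\sigma^2$, and
$$\operatorname{rank}\Phi\ge2\sigma n-\sigma^2.$$
Together with (9), this gives
$$N\ge\operatorname{codim}\mathcal T\ge\operatorname{rank}\Phi-\dim\Phi(\mathcal T)\ge\sigma n-\sigma^2+1.\qquad∎$$
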